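\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\ex}{Z^{\mathrm{ex}}}
\newcommand{\la}{\lessapprox}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Delayed decay for dNLS]{A sharp logarithmic delay in the decay of mass for the locally damped defocusing Schr\"odinger equation with a large even power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $i\partial_ty+\Delta y-|y|^py+ia(x)y=0$ in $\R^N$, $N\ge2$. The power $p$ is an even integer, large in terms of $N$. The damping $a\ge0$ is smooth, vanishes on some ball, and is a positive constant near infinity. We construct smooth solutions that keep almost all of their mass for a time of order $\log Q$, where $Q$ bounds the ratio of the initial energy to the initial mass. This order is optimal. If $N\ge5000$, the data can be taken arbitrarily small in the energy space. Consequently the $L^2$ decay estimate stated for all $N$ and $p$ by Cavalcanti, Corr\^ea, \"Ozsar\i, Sep\'ulveda and V\'ejar-Asem does not hold for the solutions they construct, if its constants and its starting time are to be determined by the size of the datum. In our examples, thin and fast sheets of very small mass form a potential well around the rest of the solution.
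\end{abstract}

\maketitle

\section{Introduction}

We study how long the mass of a solution of
\begin{equation}\label{nls}
\begin{cases}
i\partial_ty+\Delta y-|y|^py+i\,a(x)\,y=0&\text{in }\R^N\times(0,T),\\
y(0)=y_0&\text{in }\R^N
\end{cases}
\end{equation}
can avoid the damping. The mass and the energy are
\[
E_0(y)=\tfrac12\|y\|_{L^2}^2,\qquad E_1(y)=\tfrac12\|\nabla y\|_{L^2}^2+\tfrac1{p+2}\|y\|_{L^{p+2}}^{p+2},
\]
and the energy space is $\mathcal X=H^1\cap L^{p+2}$. The main theorem of \cite{CCOSV} states, for all $N\ge1$, $p>0$ and $y_0\in\mathcal X$, that a weak solution obtained from Yosida approximations satisfies
\begin{equation}\label{decay}
E_0(y(t))\le Ce^{-\gamma t}E_0(y_0),\qquad t\ge T_0,
\end{equation}
where $T_0$ is large and $C,\gamma>0$ depend on $\|y_0\|_{H^1}$. We prove lower bounds which limit any estimate of this form.

\subsection{Assumptions}
The damping $a\in C^\infty(\R^N)$ is always nonnegative and equal to a constant $a_0>0$ outside a ball $B_{R'}$. It vanishes on a ball centred at the origin, which may be arbitrarily small. By Taylor's formula $|\nabla a|^2\lesssim a$, so the hypotheses of \cite{CCOSV} for the whole space are met.

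\subsection{Earlier work}
For the cubic equation, exponential decay of the mass was proved on $\R^2$ by Cavalcanti et al.\ \cite{CDFN}. Laurent \cite{Lau} proved it on the circle, with constants depending only on a bound for the mass. Stabilization in $H^1$ on compact surfaces goes back to Dehman, G\'erard and Lebeau \cite{DGL}. Loyola \cite{Loy} obtained it for subcritical equations in dimensions two and three under the geometric control condition alone. Le Balc'h and Martin \cite{LBM} showed that $E_0+E_1$ decays with constants independent of the datum for the cubic equation on $\mathbb T^N$, $N\le3$. They asked, on the circle, whether the same is true of $E_0$ alone. Energy and virial identities with localized damping are also combined by Lafontaine and Shakarov \cite{LS}. All of these are positive results. We know of no published lower bound on the half-life of the mass for \eqref{nls} that grows with the datum.

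Several ideas below come from other contexts. Christ, Colliander and Tao \cite{CCT} and Molinet \cite{Mol} used high frequencies to rotate the phase of low ones and so prove ill-posedness. Producing a low frequency force by the interaction of high frequencies is the principle of the Agrachev--Sarychev method \cite{AS} and of convex integration. Concentrating the waves to lower their cost is the idea of intermittency used by Buckmaster and Vicol \cite{BV}. The Wiener algebra was used for resonant interactions by Carles, Dumas and Sparber \cite{CDS}. Our proofs do not rely on the results of these papers.

\subsection{Motivation}
Two features distinguish \eqref{decay}. It places no restriction on $N$ and $p$, and it compares the mass with the initial mass while its constants depend on a stronger norm. A bound on $\|y_0\|_{\mathcal X}$ does not bound $E_1(y_0)/E_0(y_0)$. A tiny fraction of the mass may therefore move very fast, and one may ask whether it can hold the rest in place. We show that it can, at a cost that is polynomial in the natural confinement time, with an exponent \emph{independent of the dimension}. In high dimension, scaling more than pays for this cost.

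\subsection{Main results}
\begin{definition}
A \emph{smooth solution} on $[0,T]$ is a solution of \eqref{nls} that belongs to $C([0,T];H^k)$ for every $k$.
\end{definition}

\begin{theorem}[Confinement]\label{main}
Let $N\ge2$ and let $p\ge p_0(N)$ be an even integer. There is $c_a>0$, depending only on $a$, with the following property. For every sufficiently small $h>0$ there is a nonzero smooth solution on $[0,T_h]$, $T_h=c_a\log(1/h)$, such that
\[
E_0(y(T_h))\ge(1-h)\,E_0(y_0),
\]
and, with $C_k$ independent of $h$,
\begin{equation}\label{data}
\|y_0\|_{L^2}\le h^{N/2+16},\quad \|y_0\|_{H^k}\le C_kh^{-2501k}\|y_0\|_{L^2},\quad \|y_0\|_{L^\infty}^p\le h^{-5000}.
\end{equation}
\end{theorem}

\begin{corollary}[Failure for small data]\label{cor1}
Let $N\ge5000$, let $p\ge p_0(N)$ be even, and let $R>0$ be arbitrary. There are smooth solutions $y^j$ on $[0,T_j]$, with $T_j\to\infty$, such that
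\[
\|y^j_0\|_{H^1}=R,\qquad\|y_0^j\|_{L^{p+2}}\to0,\qquad E_0(y^j(T_j))/E_0(y^j_0)\to1 .
\]
On $[0,T_j]$, $y^j$ is the limit of the Yosida approximations of \cite{CCOSV} issued from $y_0^j$. Hence these limits do not satisfy \eqref{decay} with $C,\gamma,T_0$ depending only on $\|y_0\|_{H^1}$ and on a bound for $\|y_0\|_{L^{p+2}}$.
\end{corollary}

Let $\mathcal T(Q)$ be the supremum of the times $T$ for which some nonzero smooth solution on $[0,T]$ satisfies $E_1(y_0)\le QE_0(y_0)$ and $E_0(y(T))\ge\frac12E_0(y_0)$.

\begin{corollary}[Sharp half-life]\label{cor2}
Let $N\ge2$ and let $p\ge p_0(N)$ be even. There are $c_1,c_2>0$ such that, for large $Q$,
\[
c_1\log Q\le\mathcal T(Q)\le c_2\log Q .
\]
If $R$ is large and \eqref{decay} holds, with $C\ge1$, for all smooth solutions with $\|y_0\|_{\mathcal X}\le R$, then $T_0+\gamma^{-1}\log(2C)\ge c_1\log R$.
\end{corollary}

\subsection{Orientation}
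The argument has five steps.
\begin{itemize}
\item[Step 1:] We magnify the undamped ball by the factor $1/h$ and prove linear estimates in a space-time Wiener algebra.
\item[Step 2:] We construct an \emph{approximate solution}. A train of thin sheets crosses a cube. On average it creates a potential well, whose ground state carries almost all the mass. The error is large, but only on very thin sets.
\item[Step 3:] We construct linear waves of much higher frequency that \emph{focus} briefly on these sets. Their resonant interaction produces a force that can be prescribed. Their mass is small because the sets are thin.
\item[Step 4:] A fixed point argument chooses these waves so as to cancel the low frequencies of the error. The high frequencies are controlled by local smoothing. No stability of the approximate solution is needed.
\item[Step 5:] A multiplier argument gives the matching upper bound.
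\end{itemize}

\section{Scaling, linear estimates, approximate solution}

\subsection{Scaling and notation}
Let $p=2q\ge\max(10^6,3N)$ and $f(z)=z^{q+1}\bar z^q$. One more lower bound on $p$ appears in Lemma \ref{split}. Constants may depend on $N,p,a$, but not on $h$. We write $x\la y$ for $x\le C(\log\frac1h)^Cy$. A quantity is \emph{negligible} if it is $O(h^n)$ for every $n$. A function is negligible on a set if all its derivatives are negligible there in $L^2_x\cap L^\infty_x$, uniformly in time.

Let $W$ be the Banach algebra of functions $g=\int e^{i(\tau t+\xi\cdot x)}\,d\hat g(\tau,\xi)$, where $\hat g$ is a finite measure, normed by the total variation of $\hat g$. It contains the analogous algebras of functions of $t$ or $x$ alone. We fix
\begin{gather*}
c_a=(28\|a\|_W)^{-1},\quad T=c_ah^{-2}\log\tfrac1h,\quad L=\log^2\tfrac1h,\quad B=h^{17},\quad\kappa=h^{50},\\
A^p=\kappa^{-10},\quad v=\kappa^{-9},\quad\Lambda=\kappa^{-12},\quad\lambda=\kappa^{-23},\quad\mu=\kappa^{-50},\\
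K=\mu/\lambda=\kappa^{-27},\quad D^p=h^5\mu^2,\quad s_0=h^{-4}/\mu,\quad\delta=1/\lceil h^{-1/p}\rceil .
\end{gather*}
For small $h$,
\begin{equation}\label{small}
1\le A\le\delta^3D,\qquad\delta^{-1}\le D\le h^{-1/200}.
\end{equation}
The substitution $y(t,x)=h^{-2/p}Y(t/h^2,x/h)$ turns \eqref{nls} on $[0,T_h]$ into
\begin{equation}\label{scaled}
\cL Y=f(Y)\ \text{ on }[0,T],\qquad\cL=i\partial_t+\Delta+ia_h,\qquad a_h(x)=h^2a(hx).
\end{equation}
Here $a_h=0$ for $|x|\le c/h$. Let $S(t)$ be the group generated by $i\Delta-a_h$. For $|t|\le7T$, its norm on $L^2$ and on $W(\R^N)$ is at most $e^{7T\|a_h\|_W}=h^{-1/4}$.

Two weaker norms measure concentration in frequency:
\begin{align*}
\|g\|_\flat&=\sup_c|\hat g|\big(\{|\xi_1-c|\le\Lambda\}\big),\\
\|g\|_\square&=\sup_{c,c'}|\hat g|\big(\{|\xi_1-c|\le\Lambda,\ |\tau-c'|\le\Lambda^2\}\big).
\end{align*}
We have $\|g\|_\square\le\|g\|_\flat\le\|g\|_W$. All three norms are invariant under conjugation and satisfy $\|gg'\|\le\|g\|\,\|g'\|_W$.

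Let $P$ be convolution with $\Lambda^{N+2}P_0(\Lambda^2t,\Lambda x)$, where $P_0\ge0$ is smooth, has integral one, and is supported in the unit ball. Its symbol decays rapidly, so
\begin{equation}\label{P}
\|\partial_t^l\partial_x^\alpha Pg\|_W\lesssim\Lambda^{2l+|\alpha|}\|g\|_\square .
\end{equation}
Fix $\varrho\in C_c^\infty((-2,2);[0,1])$ equal to $1$ on $[-1,1]$, and put
\[
\phi(t)=\varrho(t/T),\quad\chi_*(x)=\prod_j\varrho\Big(\frac{x_j}{2L}\Big),\quad\cD g=-i\phi(t)\int_0^tS(t-s)g(s)\,ds .
\]
Then $\cL\cD g=g$ on $[0,T]$ and $\cD g(0)=0$.

\subsection{Linear estimates}
The following functions act as Fourier multipliers:
\[
\sigma=\tau+|\xi|^2,\qquad\Theta=1+|\xi|+|\sigma|,\qquad\mathsf m=(\Lambda+\Theta)^{-1}+\mu^{-3}.
\]

\begin{lemma}\label{lin}
Let $\|\cdot\|$ be $\|\cdot\|_W$ or $\|\cdot\|_\flat$.
\begin{enumerate}
\item[(i)] $\|\cD g\|\le h^{-3}\|\langle\sigma\rangle^{-1}g\|$, and $\|\phi\,S(t)r_0\|_W\le h^{-3}\|r_0\|_W$.
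\item[(ii)] There is $\beta(x)$ with $\|\beta\|_W\lesssim1$ such that, for $g$ supported in $|x|_\infty\le4L$,
\[
\|\cD(1-P)g\|\la h^{-3}\|\mathsf m(\beta g)\| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Expand $S$ in powers of $a_h$. For $g=e^{i(\tau t+\xi\cdot x)}$, the $n$th term of the Duhamel integral is
\[
\pm\int e^{i(\xi+\xi^1+\dots+\xi^n)\cdot x}I_n(t)\,d\hat a_h(\xi^1)\cdots d\hat a_h(\xi^n).
\]
Here $I_n$ is the convolution over $[0,t]$ of $e^{i\tau t}$, $e^{-i|\xi|^2t}$ and $n$ further exponentials with real frequencies. A convolution of $l+1$ such exponentials is $t^l/l!$ times an average of exponentials, and $\|t^l\phi\|_W\lesssim(3T)^l$. The convolution of the first two is also $(e^{i\tau t}-e^{-i|\xi|^2t})/(i\sigma)$. Therefore
\[
\|\phi I_n\|_W\lesssim\frac{(3T)^n}{n!}\min(T,|\sigma|^{-1}).
\]
For general $g$, the $\xi$-marginal of $|\widehat{\cD g}|$ is thus dominated by that of $\langle\sigma\rangle^{-1}|\hat g|$, convolved with a fixed measure of mass $CTe^{3T\|a_h\|_W}\le h^{-3}$. This proves the first bound. The same expansion gives the second.

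(ii) Let $w(x)=w_0(x/L)$, where $\hat w_0$ is smooth and supported in the unit ball, and $w_0\ge1$ on $[-8,8]^N$. With $\beta=\chi_*(x/2)/w$ we have $g=w\,\beta g$, and $|\hat w|\la\mathbf 1_{|\xi|\le1}$. Next,
\[
\int_{|\xi'|\le1}\frac{d\xi'}{\langle\tau+|\xi+\xi'|^2\rangle}\lesssim\frac{\log(1+\Theta)}{\Theta}.
\]
This is clear if $|\sigma|\ge4(1+|\xi|)$ or $|\xi|\le4$. Otherwise one integrates first in the direction of $\xi$.

Since $|\tau|\le\Theta^2$, the symbol of $1-P$ at $(\tau,\xi+\xi')$ is $O(\min(1,\Theta/\Lambda))$. The product of the two bounds is $\lesssim\log(1+\Theta)/(\Lambda+\Theta)\la\mathsf m$. We conclude by (i) and Fubini's theorem.
\end{proof}

\subsection{The approximate solution}
Let $\vartheta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\mathsf c_{l,\epsilon}(s)=\vartheta((l-|s|)/\epsilon)$. Its Fourier transform is $O(\min(l,|\xi|^{-1})\langle\epsilon\xi\rangle^{-n})$ for every $n$. Hence its $k$th derivative has $W$ norm $O(\epsilon^{-k}\log(2+l/\epsilon))$. The same holds after periodization with a period larger than $4l$. For bounded integers $n$, define
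\begin{gather*}
\mathsf C_l(x)=\prod_j\mathsf c_{l,\kappa}(x_j),\qquad\Upsilon_l(s)=\sum_{k\in\Z}\mathsf c_{l\kappa^4,\kappa^5}(s-k\kappa^{-6}),\\
\rho_n(t,x)=\mathsf C_{L+n\kappa}(x)\,\big(1-\mathsf C_{2-n\kappa}(x)\big)\,\Upsilon_{1+n\kappa}(x_1-2vt).
\end{gather*}
Then $\|\partial_t^l\partial_x^\alpha\rho_n\|_W\la\kappa^{-14l-5|\alpha|}$, and $\rho_{n+1}=1$ on $\supp\rho_n$.

The \emph{enlargement} of a set is its sum with $\{|t|\le\Lambda^{-2},\,|x|\le\Lambda^{-1}\}$. We have $\rho_{n+2}=1$ on the enlargement of $\supp\rho_n$. The $\rho_n$ have period $\kappa^3/2$ in time, and we call measure per unit time \emph{density}. The density of $\supp\rho_n$ is $\la\kappa^{10}$, and that of $\supp(\rho_n-\rho_{-n})$ is $\la\kappa^{11}$.

\begin{lemma}\label{approx}
There are smooth functions $u$ and $U=U_0+U_1$ on $\R^{1+N}$, supported in $|x|_\infty\le L$, such that
\begin{gather*}
\|U_0\|_W\le h,\qquad\|U_1\|_W\la A,\qquad\supp U_1\subset\supp\rho_0,\qquad\|U(0)\|_{H^k}\lesssim B\mu^k,\\
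\|u(t)\|_{L^2}=B(1+O(h^2)),\qquad\|u(t)\|_{H^2}\lesssim B,\qquad\|U(t)-u(t)\|_{L^2}\le\kappa .
\end{gather*}
Moreover $F:=f(U)-\cL U=F_1+F_2+F_3$, where
\begin{align*}
&\|F_1\|_W\la A\kappa^{-10},&&\supp F_1\subset\supp(\rho_1-\rho_{-1}),\\
&\|F_2\|_W\la A\kappa^{-9},&&\supp F_2\subset\supp\rho_0,\\
&\|F_3\|_W\la\kappa .
\end{align*}
\end{lemma}

\begin{proof}
We call a term \emph{of type $j$} if it has the properties required of $F_j$. The damping vanishes on all the supports below. Write $\rho=\rho_0=\chi(x)\Upsilon_1(x_1-2vt)$, with $\chi=\mathsf C_L(1-\mathsf C_2)$.

\emph{The ground state.} Let $V_0=p+2+O(\kappa)$ be the mean of $(q+1)A^p\Upsilon_1$. The operator $-\Delta+V_0(1-\mathsf C_2)$ has essential spectrum $[V_0,\infty)$. Testing with the first Dirichlet eigenfunction of $[-1,1]^N$ shows that it has an eigenvalue $0\le\eta\le N\pi^2/4\le V_0-1$. A normalized eigenfunction satisfies
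\begin{equation}\label{ground}
\varphi=V_0(-\Delta+V_0-\eta)^{-1}(\mathsf C_2\varphi).
\end{equation}
So $\varphi$ is a Schwartz function, and its derivatives are $O(e^{-|x|/2})$ for $|x|_\infty\ge3$. In particular $(1-\mathsf C_L)\varphi$ is negligible. Splitting frequencies at $n$ gives
\[
\|\varphi\|_W\le Cn^{N/2}+V_0n^{-2}\|\mathsf C_2\|_W\|\varphi\|_W .
\]
The choice $n^2=2V_0\|\mathsf C_2\|_W$ and \eqref{ground} yield $\|\partial^\alpha\varphi\|_W\la1$ for $|\alpha|\le2$. Put $u=Be^{-i\eta t}\mathsf C_L\varphi$. Then $\cL u-V_0\chi u$ is negligible in $W$.

\emph{Averaging.} Let $\Gamma$ be the periodic primitive of $(q+1)A^p\Upsilon_1-V_0$ with mean zero. The $k$th Fourier coefficient of $\Gamma'$ is $O(\min(1,\kappa^{-10}/|k|))$, so $\|\Gamma\|_W\la\kappa^{-6}$. Set
\[
u_1=\frac i{2v}\,\Gamma(x_1-2vt)\,\chi u,\qquad U_0=u+u_1 .
\]
Then $\|u_1\|_W\la\kappa^3B$, and
\[
\cL u_1=\Gamma'\chi u+\frac i{2v}\big[\Gamma\,\cL(\chi u)+2\Gamma'\partial_1(\chi u)+\Gamma''\chi u\big].
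\]
After division by $v$, the first term in the bracket is $\la\kappa B$, and the contribution of $V_0$ to the second is $\la\kappa^8$. The rest is supported in $\supp\rho$ and is $\la\kappa^{-6}$. Up to terms of types 2 and 3, therefore,
\begin{equation}\label{U0}
\cL U_0=(q+1)A^p\rho u .
\end{equation}

\emph{The sheets.} Let $\theta=vx_1-(v^2+A^p)t$, $z=e^{-i\theta}u/A$ and $\alpha_0=-\frac{q+1}2|z|^2$. Put
\[
w_2=qA^p\bar u,\qquad w_{-1}=\tbinom{q+1}2A^{p-1}u^2,\qquad w_3=\tbinom q2A^{p-1}\bar u^2,
\]
and, with sums taken over $j\in\{-1,2,3\}$,
\[
U_1=\rho\,\widetilde U,\qquad\widetilde U=A(1+\alpha_0)e^{i\theta}+\sum_j\frac{w_je^{ij\theta}}{(j-j^2)v^2}.
\]
Then $U_0+\widetilde U=Ae^{i\theta}(1+z+\alpha_0)+O(\kappa^3)$ in $W$. Expand $f$ to second order in $z$, using $2q\alpha_0+q(q+1)|z|^2=0$ and $B^3\le\kappa$. Up to an error $\la A^{p+1}\kappa$ in $W$,
\begin{equation}\label{fU}
f(U_0+\widetilde U)=A^{p+1}(1+\alpha_0)e^{i\theta}+(q+1)A^pu+\sum_jw_je^{ij\theta}.
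\end{equation}
The difference $f(U)-\rho f(U_0+\widetilde U)-(1-\rho)f(U_0)$ vanishes where $\rho\in\{0,1\}$. Elsewhere $\rho_1-\rho_{-1}=1$, so this difference is of type 1. The term $(1-\rho)f(U_0)$ is of type 3.

For the linear part we use
\[
\cL(we^{ij\theta})=e^{ij\theta}\big[((j-j^2)v^2+jA^p)w+i(\partial_t+2jv\partial_1)w+\Delta w\big].
\]
For $j=1$ take $w=A\rho(1+\alpha_0)$. Both $(\partial_t+2v\partial_1)\rho=2v\Upsilon_1\partial_1\chi$ and $\Delta\rho$ are $\la\kappa^{-10}$, so the terms containing a derivative of $\rho$ are of type 1. Those in which only $\alpha_0$ is differentiated are of type 2. For $j\ne1$ the amplitude $w$ is $\la\kappa^8$. All terms except $(j-j^2)v^2w$ are then $\la\kappa^{-6}$, hence of type 2. Up to terms of types 1 and 2,
\[
\cL U_1=\rho\Big[A^{p+1}(1+\alpha_0)e^{i\theta}+\sum_jw_je^{ij\theta}\Big].
\]
Together with \eqref{U0} and \eqref{fU}, this gives the decomposition of $F$.

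Finally, $\supp\rho(t)$ has measure $\la\kappa^4$, so $\|U_1(t)\|_{L^2}\la A\kappa^2$. Each spatial derivative of $U$ costs at most $\kappa^{-9}$, which gives the $H^k$ bound.
\end{proof}

\section{Focusing waves, exact solution, confinement}

\subsection{The focusing waves}
We need a function $\psi$ on $\R$, with $\hat\psi\in C_c^\infty$, such that $\Psi(t)=e^{it\partial_x^2}\psi$ satisfies
\begin{equation}\label{res}
I:=\iint e^{2it}f(\Psi(t,x))\,dx\,dt\ne0 .
\end{equation}
Take $\hat\psi\ge0$, positive near $0$. The integrable function $\int f(\Psi(t,x))\,dx$ equals $\int e^{-it\Omega}\,d\mathfrak n(\Omega)$. Here $\mathfrak n$ is the image, under $\sum\pm\xi_j^2$, of the measure $c\prod\hat\psi(\xi_j)\,d\xi$ on the hyperplane $\sum\pm\xi_j=0$, with $q+1$ plus signs and $q$ minus signs. Thus $\mathfrak n$ is nonnegative and has a continuous density. It charges $(0,\infty)$, as one sees near a point where two variables with a plus sign are small and opposite and the others vanish. After a dilation of $\psi$, the density is positive at $2$. This is \eqref{res}.

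Let $\Psi_K(t,x)=\sum_{n\in\Z}\Psi(t,x-2\pi Kn)$. It has $O(K)$ nonzero Fourier coefficients, each of size $O(1/K)$. Also $|\Psi|+|\partial_x\Psi|\lesssim\langle t\rangle^{-1/2}\langle x/\langle t\rangle\rangle^{-2}$, so the periodizations are $O(\langle t\rangle^{-1/2}+\langle t\rangle^{1/2}/K)$. Since $2\mu^2s_0\le\kappa^{-51}$, we get for $|t|\le2\mu^2s_0$
\begin{equation}\label{disp}
|\Psi_K|+|\partial_x\Psi_K|\lesssim\langle t\rangle^{-1/34},\qquad\frac1{2\pi K}\int_{-\pi K}^{\pi K}|\Psi_K|^2dx\lesssim\frac1K .
\end{equation}
For $\ell=1,2$, consider the free Schr\"odinger waves
\[
\zeta^\ell(s,x)=\Psi_K(\mu^2s,\mu x_1)\,e^{i(\ell\mu x_2-\ell^2\mu^2s)} .
\]

We use these waves at several rates, each level correcting the errors of the previous one. Let $\nu_m=h^{-1}\kappa^{-10}\delta^{m-1}$. Let $M$ be the first index with $\nu_M\le\kappa$, and $m_*$ the last with $\nu_{m_*}\ge h^{-5}\kappa^{-9}$. Both are bounded independently of $h$. For $1\le m\le M$ put
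\[
\omega_m=\frac{K\nu_m}{Dh^5},\qquad\varepsilon_m=\frac{\omega_m}{K\mu^2}=\frac{\nu_m}{D^{p+1}},\qquad\mathcal I_m=\frac m{M\omega_1}+\frac1{\omega_m}\Z .
\]
Then $\kappa^{-26}\le\omega_m\le h^{-6}\kappa^{-37}$. Since $\omega_1/\omega_m$ is an integer, the sets $\mathcal I_m$ are disjoint, and their points are at mutual distance at least $1/(M\omega_1)\gg s_0$. Define
\begin{align*}
\Sigma_m&=\supp(\rho_{2m-1}-\rho_{1-2m}),&\chi_m&=\rho_{2m+1}-\rho_{-2m-1}&&(m<m_*),\\
\Sigma_m&=\supp\rho_{2m-1},&\chi_m&=\rho_{2m+1}&&(m\ge m_*).
\end{align*}
Then $\chi_m=1$ on the enlargement of $\Sigma_m$, and $\supp\chi_m\subset\Sigma_{m+1}$. The density $d_m$ of the enlargement of $\supp\chi_m$ satisfies
\begin{equation}\label{cost}
\nu_md_m\la\delta^{-1}h^{-5}\kappa .
\end{equation}

Call $b\in W$ \emph{slow} if $\|\partial_t^l\partial_x^\alpha b\|_W\la\Lambda^{2l+|\alpha|}$ for all $l,\alpha$. For such an envelope, set
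\[
Z_m^\ell[b](t)=\sum_{t'\in\mathcal I_m}\varrho\Big(\frac{t-t'}{s_0}\Big)e^{i(t-t')\Delta}\big(b(t')\zeta^\ell(0)\big).
\]
An \emph{$m$-lattice function} is a function
\[
e^{il\mu x_2}\sum_{|k|\le CK}\sum_{n\in\Z}c_{kn}e^{i(\lambda kx_1+2\pi\omega_mnt)},\qquad\sum|c_{kn}|\lesssim1,\quad|c_{kn}|\lesssim\varepsilon_m,
\]
with $l\in\Z$. Since $\lambda\gg\Lambda$ and $\omega_m\gg\Lambda^2$, its $\square$ norm is $O(\varepsilon_m)$.

\begin{lemma}\label{prod}
Let $\Pi$ be a product of $j$ factors $Z_m^\ell[b]$ or $\overline{Z_m^\ell[b]}$, $1\le j\le p+1$, with the same $m$ and with slow envelopes.
\begin{enumerate}
\item[(i)] $\|\Pi\|_W\la1$ and $\|\Pi\|_\square\la1/K$.
\item[(ii)] If $j\ge100$, then $\Pi$ is a superposition, of total mass $\la1$, of plane waves times $m$-lattice functions.
\item[(iii)] Let $j\ge100$. Let $\mathbf b$ be the corresponding product of envelopes and their conjugates, and let $\Xi$ be $\Pi$ with all envelopes replaced by $1$. Then $\Xi$ is an $m$-lattice function and $\|\Pi-\mathbf b\,\Xi\|_\square\la\varepsilon_m\Lambda/\mu$.
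\end{enumerate}
\end{lemma}

\begin{proof}
By Galilean invariance, $Z_m^\ell[b]=\int e^{i(\tau t+\xi\cdot x)}\zeta_{\tau,\xi}\,d\hat b$, where, with $s=t-t'$,
\[
\zeta_{\tau,\xi}(t,x)=\sum_{t'\in\mathcal I_m}\varrho(s/s_0)\,e^{-i(\tau+|\xi|^2)s}\zeta^\ell(s,x-2s\xi).
\]
Since $\omega_ms_0\le1$, the periodization of $\varrho(s/s_0)e^{i\Omega s}$ is bounded in $W$, uniformly in $\Omega\in\R$. So $\zeta_{\tau,\xi}$ is a sum of $O(K)$ terms of $W$ norm $O(1/K)$, with $\xi_1$-frequencies $\lambda k$. This gives (i).

A Fourier coefficient of a product of $j$ such functions is at most the mean of its modulus. Use \eqref{disp} in mean square for two factors and pointwise for the others. The mean is
\[
\lesssim\omega_mK^{-1}\int\langle\mu^2s\rangle^{-(j-2)/34}ds\lesssim\varepsilon_m .
\]
This proves (ii) and the claim about $\Xi$.

Finally, $|\zeta_{\tau,\xi}-\zeta_{0,0}|\lesssim|s|(|\tau|+|\xi|^2+\mu|\xi|)$. Replace the factors by $\zeta_{0,0}$ one at a time. Since $(j-3)/34>2$, each replacement changes the Fourier coefficients by $O(\varepsilon_m\mu^{-2}(|\tau|+|\xi|^2+\mu|\xi|))$. Integration against the measures $|\hat b|$ gives (iii).
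\end{proof}

The unknowns of the construction are $r\in W$ and functions $G_m\in W$ supported in $\Sigma_m$. They range over the unit ball $\mathcal B$ of the complete norm
\[
\max\Big\{h^{-1}\|r\|_W,\ \ h^4\kappa^{-1}\|r\|_\flat,\ \ \max_m\delta^{-1}\big(\|G_m\|_\square+\mu^{-3}\|G_m\|_W\big)\Big\}.
\]
All estimates below are uniform on $\mathcal B$. Put $b_m^1=\chi_m$ and $b_m^2=\overline{PG_m}$. By \eqref{P}, these envelopes are slow and $\|b_m^2\|_W\lesssim\delta$. Both are supported in $\supp\chi_m$. Define
\begin{gather*}
Z_m=Z_m^1[b_m^1]+Z_m^2[b_m^2],\qquad Z=D\sum_mZ_m,\\
\ex(t)=D\sum_{m,\ell}\ \sum_{t'\in\mathcal I_m,\ |t'|\le4T}S(t-t')\big(b_m^\ell(t')\zeta^\ell(0)\big).
\end{gather*}
Thus $\cL\ex=0$, and $\ex(0)$ belongs to every $H^k$.

\begin{lemma}\label{far}
For $|t|\le3T$:
\begin{enumerate}
\item[(i)] $\ex-Z$ is negligible on $|x|_\infty\le5L$;
\item[(ii)] $|\ex|\le h$ on $|x|_\infty\ge2L$;
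\item[(iii)] $\|\ex(t)\|_{H^k}\lesssim h^{3/2}B\mu^k$ for every $k\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $b=b_m^\ell(t')$ and let $|s|\le7T$. We first locate a single packet
\[
S(s)(be^{i\xi\cdot x})=e^{i(\xi\cdot x-s|\xi|^2)}w(s,x-2s\xi).
\]
Here $\partial_sw=i\Delta w-a_h(x+2s\xi)w$, and $T\|\partial^\alpha a_h\|_\infty\lesssim1$ for $\alpha\ne0$. Commute the equation with $x^{\alpha'}\partial^\alpha$. Induction on $|\alpha'|$, and then on $|\alpha|$, gives
\[
\|x^{\alpha'}\partial^\alpha w(s)\|_{L^2}\la e^{|s|\|a_h\|_\infty}\Lambda^{|\alpha|}\langle\Lambda s\rangle^{|\alpha'|}.
\]
For $|\xi|\lesssim\mu$, the packet is therefore negligible outside the ball
\begin{equation}\label{ball}
|x-2s\xi|\le h^{-1/2}\langle\Lambda s\rangle .
\end{equation}
The same holds for the free flow. These commutations also show that $S(s)$ has norm $O(h^{-1/4})$ on $H^k$.

Let $z(s)=S(s)(b\zeta^\ell(0))$ and $z_0(s)=e^{is\Delta}(b\zeta^\ell(0))$. Each is a sum of $O(K)$ packets of $W$ norm $\la h^{-1/4}/K$. Their frequencies are $\xi=(\lambda k,\ell\mu,0,\dots,0)$, so $\mu\le|\xi|\lesssim\mu$.

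(i) If $\mu|s|\le h^{-3/4}$, the free packets are negligible on $\supp a_h$. So $z-z_0$ is negligible, by Duhamel's formula. If $\mu|s|\ge h^{-3/4}$, both $z$ and $z_0$ are negligible on $|x|_\infty\le5L$. Since $\ex$ has polynomially many terms, (i) follows.

(ii) We claim that $|z(s)|\le h^3$ outside $\supp b$. If $|s|\ge s_0$, the number of balls \eqref{ball} containing a given point is at most
\[
1+h^{-1/2}\langle\Lambda s\rangle/(\lambda|s|)\lesssim h^{7/2}K,
\]
and the claim follows. If $|s|\le s_0$, then $\|z-z_0\|_\infty\la s_0$, and
\[
z_0(s,x)=\int e^{i(\xi\cdot x-s|\xi|^2)}\zeta^\ell(s,x-2s\xi)\,d\hat b(\xi).
\]
By \eqref{disp}, $|z_0|\la\langle\mu^2s\rangle^{-1/34}$ and $|z_0-b\zeta^\ell(s)|\la|s|\mu\Lambda$. The first bound proves the claim for $|s|\ge\mu^{-3/2}$, and the second for $|s|\le\mu^{-3/2}$.

Now fix $m$ and $\ell$. By \eqref{ball}, the term of $\ex(t)$ indexed by $t'$ is negligible outside the slab $|x_2-2\ell\mu(t-t')|\le h^{-3}\Lambda$. These slabs are disjoint, because $\mu/\omega_m\ge h^{-44}\Lambda$. Hence $|\ex|\lesssim Dh^3$ on $|x|_\infty\ge2L$.

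(iii) For the same reason, the terms with fixed $m,\ell$ are orthogonal up to negligible errors. Cover $\supp\chi_m$ by period cells of sides $1/\omega_m$ in $t$ and $2\pi/\lambda$ in $x_1$. These cells lie in its enlargement, so \eqref{disp} gives
\[
\sum_{|t'|\le4T}\|b_m^\ell(t')\zeta^\ell(0)\|_{L^2}^2\la\omega_mK^{-1}Td_m .
\]
By \eqref{cost} and \eqref{small},
\[
\|\ex(t)\|_{L^2}^2\la h^{-1/2}Dh^{-5}T\max_m\nu_md_m\la D\delta^{-1}h^{75/2}.
\]
Therefore $\|\ex(t)\|_{L^2}^2\lesssim h^{37}=h^3B^2$. Each derivative costs a factor $O(\mu)$ in the same computation.
\end{proof}

\subsection{Cancellation of the error}
We seek $Y=U+\ex+r$. Write $X=U+r$, so that $\|X\|_W\la A$. On $[0,T]$, equation \eqref{scaled} becomes $\cL r=\mathcal S+\mathcal E$, where
\begin{align*}
\mathcal S&=F+\chi_*\big[f(X+Z)-f(U)\big],\\
\mathcal E&=\phi(1-\chi_*)f(\ex+r)+\phi\chi_*\big[f(X+\ex)-f(X+Z)\big].
\end{align*}
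Call $g$ \emph{harmless} if $\|\cD g\|_W=o(h)$ and $\|\cD g\|_\flat=o(h^{-4}\kappa)$. We write $g\equiv g'$ if $g-g'$ is harmless.

\begin{lemma}\label{harmless}
The following terms are harmless.
\begin{enumerate}
\item[(a)] Any $g$ with $\|g\|_W\la\kappa$. In particular, $Pg$ if $\|g\|_\square\la\kappa$.
\item[(b)] $(1-P)g$, if $g$ is supported in $|x|_\infty\le4L$ and $\|g\|_W\la\kappa^{-11}$.
\item[(c)] $(1-P)(\chi_*D^{p+1}\Pi\,g)$, if $\Pi$ is as in Lemma \ref{prod}(ii) and $\|g\|_W\la1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (b) follow from Lemma \ref{lin}, \eqref{P}, and $\mathsf m\lesssim\kappa^{12}$.

For (c), Lemmas \ref{lin}(ii) and \ref{prod}(ii) reduce us to applying $\mathsf m$ to $D^{p+1}e^{i(\tau t+\xi\cdot x)}$ times an $m$-lattice function. For fixed $k$, the values of $\sigma$ form an arithmetic progression in $n$ with step $2\pi\omega_m$. Treating $|\sigma|\le\mu^3$ and $|\sigma|>\mu^3$ separately, we get
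\[
\sum_n\mathsf m\,|c_{kn}|\la\varepsilon_m\Big(\frac1{\Lambda+|\xi_1+\lambda k|}+\frac1{\omega_m}\Big)+\mu^{-3}\sum_n|c_{kn}| .
\]
The $W$ norm involves $O(K)$ values of $k$, and the $\flat$ norm only one. Since $D^{p+1}\le\mu^2$, the two norms of the Duhamel term are respectively
\[
\la h^{-3}\big(\nu_m/\Lambda+Dh^5+\mu^{-1}\big)\qquad\text{and}\qquad\la h^{-3}\big(\nu_m/\Lambda+\mu^{-1}\big).
\]
As $\nu_m/\Lambda\le h^{-1}\kappa^2$, both are as required.
\end{proof}

\begin{lemma}\label{split}
Let $p\ge p_0(N)$. There are a constant $c_*=c_*(h)$, tending to $qI/(2\pi)\ne0$, and functions $H_m$ supported in $\Sigma_m$, such that
\[
\mathcal S+\mathcal E\equiv\sum_{m=1}^MP(c_*\nu_mG_m+H_m),\qquad\|H_m\|_\square=o(\delta\nu_m),\qquad\|H_m\|_W\le\mu^2 .
\]
The $H_m$ are polynomial in the unknowns and their conjugates.
\end{lemma}

\begin{proof}
\emph{The term $\mathcal E$.} Its second part is negligible in $W$, by Lemma \ref{far}(i). Expand the first part into monomials. Let $\Pi'$ be a product of $j\ge1$ factors $\ex$ or $\overline{\ex}$. Lemma \ref{far}(iii) and the equation $\cL\ex=0$ bound each derivative of $\ex$ in $L^2\cap L^\infty$ by a power of $h$ that does not depend on $p$. In a derivative of $\Pi'$ of order at most $N+1$, all but $N+2$ factors can be estimated by Lemma \ref{far}(ii). Hence
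\[
\|\phi(1-\chi_*)\Pi'\|_W\lesssim\|\phi(1-\chi_*)\Pi'\|_{H^{N+1}(\R^{1+N})}\lesssim h^{j-C_N},
\]
where $C_N$ depends only on $N$. For $j=0$ the $W$ norm is $O(1)$. Since $\|r\|_W\le h$, we obtain $\|\mathcal E\|_W\lesssim h^{p+1-C_N}$. We require $p\ge C_N+50$, and then $\mathcal E\equiv0$.

\emph{Terms without $Z$.} By Lemma \ref{harmless}, $F\equiv PF_1+PF_2$. Write
\[
f(U+r)-f(U)=f(U_0+r)-f(U_0)+\mathcal N .
\]
The first difference on the right is $O(h^{p+1})$ in $W$. Every monomial of $\mathcal N$ contains $U_1$ and $r$, or their conjugates. So $\mathcal N$ is supported in $\supp\rho_0$, $\mathcal N\equiv P\mathcal N$, and
\[
\|\mathcal N\|_\square\la A^p\|r\|_\flat\le h^{-4}\kappa^{-9}.
\]
We put $F_1$ into $H_1$, and $F_2+\mathcal N$ into $H_{m_*}$. They obey the required bounds, by \eqref{small} and the choice of $\nu_1$ and $\nu_{m_*}$.

\emph{Terms with $Z$.} The $Z_m$ have disjoint supports in time, so
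\[
f(X+Z)-f(X)=\sum_m\big[f(X+DZ_m)-f(X)\big].
\]
The $m$th term contributes monomials $\chi_*D^j\Pi X'$ to $\mathcal S$, with $\Pi$ as in Lemma \ref{prod} and $\|X'\|_W\la A^{p+1-j}$.

If $j<100$, the monomial has $W$ norm at most $\kappa^{-11}$ and $\square$ norm at most $\kappa^{-11}/K\le\kappa$. It is harmless, by Lemma \ref{harmless}(a),(b).

If $j\ge100$, Lemmas \ref{harmless}(c) and \ref{prod}(iii), with $\nu_m\Lambda/\mu\le\kappa$, give
\[
\chi_*D^j\Pi X'\equiv P(D^j\mathbf b\,\Xi X').
\]
The function in parentheses is supported in $\supp\chi_m\subset\Sigma_{m+1}$, and its $W$ norm is $\la D^{p+1}=Dh^5\mu^2$. For $j\le p$, its $\square$ norm is $\la\nu_mA/D\le\delta^2\nu_{m+1}$. We put it into $H_{m+1}$.

Let $j=p+1$, and let $\langle\Xi\rangle$ be the mean of $\Xi$. The nonzero frequencies of $\Xi$ satisfy $|\tau|\ge\kappa^{-2}\Lambda^2$ or $|\xi|\ge\kappa^{-11}\Lambda$. Since $\mathbf b$ is slow, $P(\mathbf b(\Xi-\langle\Xi\rangle))$ is negligible in $W$.

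Suppose $\Pi$ contains $n_+$ factors $Z_m^2[b_m^2]$ and $n_-$ of their conjugates. The $x_2$-frequency of $\Xi$ is $(1+n_+-n_-)\mu$, so $\langle\Xi\rangle=0$ unless $n_-=n_++1$. If $n_+\ge1$, then $\|D^{p+1}\langle\Xi\rangle\mathbf b\|_W\la\delta^3\nu_m$, and this term also goes into $H_{m+1}$. For $m=M$, the term $PH_{M+1}$ is harmless, because $\nu_M\le\kappa$.

There remain the $q$ equal monomials with $n_+=0$ and $n_-=1$. For them $\mathbf b=\chi_m^pPG_m=PG_m$, and $qD^{p+1}\langle\Xi\rangle=c_*\nu_m$, where
\[
c_*=\frac q{2\pi}\int\varrho\Big(\frac t{\mu^2s_0}\Big)^{p+1}e^{2it}\int_{-\pi K}^{\pi K}f(\Psi_K(t,x))\,dx\,dt .
\]
By \eqref{disp} and dominated convergence, $c_*\to qI/(2\pi)$. These monomials contribute $c_*\nu_mP^2G_m$, and $c_*\nu_mP^2G_m\equiv c_*\nu_mPG_m$ by Lemma \ref{harmless}(b).
\end{proof}

\subsection{Proof of Theorem \ref{main}}
Define a map $\Phi(r,G)=(r',G')$ by
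\[
r'=\cD\Big[\mathcal S+\mathcal E-\sum_mP(c_*\nu_mG_m+H_m)\Big],\qquad G_m'=-\frac{H_m}{c_*\nu_m}.
\]
By Lemma \ref{split}, the norm of $\Phi$ is $o(1)$ uniformly on $\mathcal B$. Moreover $\Phi$ is a polynomial of degree at most $p+1$ on a real Banach space. Its homogeneous parts are therefore $o(1)$ on $\mathcal B$, and by polarization so are the associated multilinear maps. Thus $\Phi$ is a contraction of $\mathcal B$ for small $h$.

At its fixed point, $r=\cD(\mathcal S+\mathcal E)$. Hence $Y=U+\ex+r$ belongs to $C([0,T];W(\R^N))$ and solves \eqref{scaled} in Duhamel form. Solutions in this algebra are unique. The datum $Y(0)=U(0)+\ex(0)$ lies in every $H^k$, and $H^k\subset W$ for $k>N/2$. So $Y$ coincides with the local $H^k$ solution. Since $Y$ is bounded, the estimate $\|f(Y)\|_{H^k}\lesssim\|Y\|_\infty^p\|Y\|_{H^k}$ shows that $Y$ is smooth on all of $[0,T]$.

The spatial Fourier transform of $u(t)$ is $\la B\langle\xi_1\rangle^{-2}$, so
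\[
\Big|\int r(T)\,\bar u(T)\,dx\Big|\la B\|r\|_\flat\le Bh^{46}.
\]
Pair $Y(T)$ with $u(T)$. Lemmas \ref{approx} and \ref{far}(iii) give
\[
B\big(1-O(h^{3/2})\big)\le\|Y(T)\|_{L^2}\le\|Y(0)\|_{L^2}\le B\big(1+O(h^{3/2})\big).
\]
This proves the bound on the mass. The same lemmas give $\|Y(0)\|_{H^k}\lesssim B\mu^k$, while Lemmas \ref{prod}(i) and \ref{far}(i),(ii) give $\|Y(0)\|_\infty\la D$. Since $y_0=h^{-2/p}Y(0,\cdot/h)$ and $\mu=h^{-2500}$, we obtain \eqref{data}. \qed

\section{Upper bound and consequences}

The next estimate is a whole space counterpart of the theorem of \cite{LBM}. Its proof uses the classical multiplier method; compare \cite{LS}.

\begin{proposition}\label{upper}
Let $N\ge1$ and let $p\ge2$ be even. There are $C,\gamma>0$, depending only on $N,p,a$, such that every smooth solution satisfies
\[
(E_0+E_1)(y(t))\le Ce^{-\gamma t}(E_0+E_1)(y_0).
\]
\end{proposition}

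\begin{proof}
Let $e$ be the density of $E_1$. We have $E_0'=-\int a|y|^2$. Since $|\nabla a|^2\lesssim a$, for every $\epsilon>0$,
\begin{align*}
E_1'&=-\int a(|\nabla y|^2+|y|^{p+2})-\operatorname{Re}\int\bar y\,\nabla a\cdot\nabla y\\
&\le-2\int ae+\epsilon^2E_1+C_\epsilon\int a|y|^2 .
\end{align*}
Let $w$ be smooth and convex, equal to $|x|^2/2$ on $B_{R'}$, with bounded derivatives of every positive order. For $J=\operatorname{Im}\int\bar y\,\nabla w\cdot\nabla y$, the virial identity gives
\begin{align*}
J'&=2\int\nabla^2w(\nabla y,\nabla\bar y)+\frac p{p+2}\int\Delta w\,|y|^{p+2}\\
&\qquad-\frac12\int\Delta^2w\,|y|^2-2\operatorname{Im}\int a\bar y\,\nabla w\cdot\nabla y\\
&\ge cE_1-C\int a(e+|y|^2).
\end{align*}
Take $\epsilon$ small and then $C'$ large. The functional $\mathcal H=E_1-\epsilon J+C'E_0$ is comparable to $E_0+E_1$, and $\mathcal H'\le-c'(E_1+\int a|y|^2)$. Poincar\'e's inequality gives $E_0\lesssim E_1+\int a|y|^2$, so $\mathcal H'\le-\gamma\mathcal H$.
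\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
By \eqref{data}, $E_1(y_0)\lesssim h^{-5002}E_0(y_0)$, which gives the lower bound for $\mathcal T(Q)$. By Proposition \ref{upper}, every admissible time satisfies $\frac12\le Ce^{-\gamma T}(1+Q)$, which gives the upper bound. Finally, $\|y_0\|_{\mathcal X}\lesssim h^{-2501}$, and \eqref{decay} forces $T_h\le T_0$ or $\frac12\le Ce^{-\gamma T_h}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
If $N\ge5000$, then \eqref{data} gives $\|y_0\|_{\mathcal X}\to0$ as $h\to0$.

To adjust the $H^1$ norm, fix a nonzero $b\in C_c^\infty$ and let $r_0=s\kappa\,b(x)e^{inx_1}$, with $0\le s\le1$. Add $\phi S(t)r_0$ to the first component of $\Phi$. By Lemma \ref{lin}(i), $\Phi$ remains a contraction of $\mathcal B$, uniformly in $s$ and $n$. The datum is now $U(0)+\ex(0)+r_0$, and all the $L^2$ and $L^\infty$ estimates are unchanged. The fixed point, and hence $y_0\in H^1$, depends continuously on $s$. We have $\|y_0\|_{H^1}<R$ for $s=0$, and $\|y_0\|_{H^1}>R$ for $s=1$ if $n$ is large. Some value of $s$ therefore gives equality.

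The Yosida scheme of \cite{CCOSV} replaces $f$ by $f_n=f\circ(\mathrm{id}+f/n)^{-1}$. These maps vanish at $0$ and converge to $f$ in $C^\infty_{\mathrm{loc}}(\mathbb C)$. By Gronwall's lemma in $H^k$, $k>N/2$, the approximate solutions with datum $y_0$ converge to $y$ in $C([0,T_h];H^k)$.
\end{proof}

\section{Final conclusions}

The table places these results beside the closest earlier ones.

\begin{center}\small
\begin{tabular}{|p{2.2cm}|p{3.6cm}|p{5.6cm}|}
\hline
Work & Setting & Conclusion\\ \hline
\cite{Lau} & $\mathbb T$, $p=2$ & \eqref{decay} on bounded sets of $L^2$\\ \hline
\cite{CCOSV} & $\R^N$ and other domains, all $N$ and $p$ & \eqref{decay} stated with constants depending on $\|y_0\|_{H^1}$\\ \hline
\cite{LBM} & $\mathbb T^N$, $N\le3$, $p=2$ & uniform decay of $E_0+E_1$\\ \hline
This paper & $\R^N$, $N\ge2$, large even $p$ & longest half-life of the mass is of order $\log Q$\\ \hline
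This paper & $\R^N$, $N\ge5000$, large even $p$ & \eqref{decay} is not uniform on any ball of $\mathcal X$ centred at $0$\\ \hline
\end{tabular}
\end{center}

\subsection{Absolute versus relative decay}
Proposition \ref{upper} and the monotonicity of the mass show that, for every $0\le\theta<1$, smooth solutions with $\|y_0\|_{\mathcal X}\le R$ satisfy
\[
E_0(y(t))\le C(R)\,e^{-(1-\theta)\gamma t}E_0(y_0)^\theta .
\]
In the range of Corollary \ref{cor1}, it is exactly the endpoint $\theta=1$ that fails. By \eqref{data}, smallness in $H^k\cap L^{p+2}$, $k\ge1$, does not restore it when $N\ge5002k$.

Our examples concern the uniformity of $C,\gamma,T_0$, and they do not contradict the exponential decay of an individual solution. We make no claim about other weak solutions that the same data might generate. The number $5000$ has not been optimized. The construction does not cover small or non-even powers, bounded domains, or exterior domains.

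\end{document}
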